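# Polynomial Monotone Equilibrium Problems on Spectrahedra: Semidefinite Programs in Degree Three, but Not Always in Degree Four

Claude

*Autonomous unpublished manuscript*

We ask when a monotone equilibrium problem with polynomial data can be written as an explicit convex program. The bifunction is assumed convex in its second variable, and monotone or of saddle type on a compact feasible set described by a linear matrix inequality. If its degree is at most three, we construct an equivalent semidefinite program of polynomial size. This covers monotone variational inequalities with quadratic operators. The degree bound is sharp: for every $d$ there is a bifunction of degree four, of saddle type on a compact spectrahedron, whose solution set is not a projection of any set defined by finitely many linear matrix inequalities, convex polynomial inequalities and convex semialgebraic constraints in $d$ variables.

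Keywords: Equilibrium problems, saddle functions, gap functions, Fenchel duality, semidefinite programming, spectrahedral shadows.

2020 Mathematics Subject Classification: 49J40, 47H05, 90C22, 90C33, 14P10.

## 1. Introduction

Given a compact convex subset $K$ of $X=\mathbb R^n$ and a bifunction $F$, consider the equilibrium problem

$$\text{(EP)}\qquad \text{find }\overline x\in K\text{ such that }F(\overline x,y)\ge 0\quad\text{for all }y\in K,$$

and denote its solution set by $S_{\rm EP}$. This format contains convex minimization, zero-sum games and variational inequalities [8]. Much of its duality theory consists in turning (EP) back into an optimization problem (see [6], [16]).

Bianchi and Pini [5] did this for *saddle functions*, that is, for bifunctions concave in $x$ and convex in $y$. If $F$ also vanishes on the diagonal, the gap function $g(x)=\sup_{y\in K}(-F(x,y))$ is convex, and its minimizers on $K$ are the solutions of (EP). Under a coercivity assumption, they showed that the Fenchel dual of this minimization is again an equilibrium problem. By the representation theorem of Krauss [15], monotone operators also come from saddle functions.

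However, $g$ and its conjugate are defined by suprema. To treat the primal or the dual problem as an ordinary convex program, one needs a finite description by standard constraints. Such a description is classical for affine monotone operators. Nesterov and Nemirovskii [17, Section 7.4] and Juditsky and Nemirovski [14] developed a calculus which produces one for operators assembled from suitable elementary pieces. This calculus does not say which monotone problems admit a description.

In this paper we find the exact degree up to which monotonicity alone is enough. Let $K$ be described by a linear matrix inequality. Let $F$ be a polynomial which vanishes on the diagonal, is convex in $y$, and is monotone or of saddle type on $K$.

- If $\deg F\le3$, then (EP) is equivalent to an explicit semidefinite program. Besides two blocks coming from $K$, the program has two blocks of order $n+1$ (Theorem 3.3).
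- If $\deg F=4$, then $S_{\rm EP}$ need not be a projection of the solution set of any semidefinite program. It does not help to allow convex polynomial constraints of any degree, exponential and power cones, or convex semialgebraic constraints of a dimension fixed in advance (Theorem 5.4).

The second phenomenon has no counterpart in optimization. Indeed, the minimizers of a polynomial which is convex on $K$ form the intersection of $K$ with an affine subspace.

The closest precedent of the first result is due to Ahmadi and Zhang [1]. They minimize a cubic polynomial over its region of convexity by semidefinite programming, using an identity similar to (3) below. We do not need the operator to be a gradient.

The second result builds on the local obstruction by which Scheiderer [22] found convex semialgebraic sets without a semidefinite representation (see also [9], [11]). Products of small cones were treated by other methods in [3] and [20]. We extend Scheiderer's obstruction to systems in which all these constraints occur together. The main work is then to realize it with a saddle function of degree four. For this step we adapt Blekherman's idea [7] that, in high dimension, convexity is easier to achieve than being a sum of squares. The example is high-dimensional, and it concerns exact reformulations only.

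Section 2 fixes the assumptions and the notion of representability. Section 3 contains the positive results. Section 4 establishes the obstruction, and Section 5 constructs the example. Section 6 discusses saddle functions defined on the whole space, as in [5].

## 2. Preliminaries

Vectors, matrices and tensors carry the Euclidean scalar product and norm. For a symmetric matrix $E$ we write $E[v]=\langle Ev,v\rangle$. The space of real polynomials of degree at most $k$ on $\mathbb R^m$ is denoted by $\mathcal P_k$, and a *form* is a homogeneous polynomial.

Throughout, $K$ is compact and convex, with nonempty interior. The last condition can always be met by passing to the affine hull. As in [5], we set $i_K(p)=\min_{y\in K}\langle p,y\rangle$. We consider bifunctions satisfying the following assumption.

**(M)** $F$ is a polynomial, $F(x,x)=0$, and $F(x,\cdot)$ is convex on $K$ for every $x\in K$. Moreover, either $F(x,y)+F(y,x)\le0$ on $K\times K$, or $F(\cdot,y)$ is concave on $K$ for every $y\in K$.

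Set
$$T(x)=\nabla_yF(x,x),\qquad E(x)=\tfrac12\big(DT(x)+DT(x)^{\top}\big).$$
Then $\deg T\le\deg F-1$. The next facts are standard.

**Proposition 2.1.** *Under* (M), *the map $T$ is monotone on $K$, and $E(x)\succeq0$ for $x\in K$. The set $S_{\rm EP}$ is nonempty and convex. It is the zero set in $K$ of each of the nonnegative functions*
$$g_-(x)=\max_{y\in K}\langle T(y),x-y\rangle,\qquad g_+(x)=\max_{y\in K}\langle T(x),x-y\rangle .$$

**Proof.** Convexity gives $\langle T(x),y-x\rangle\le F(x,y)$. In both cases of (M) we also have $F(x,y)\le\langle T(y),y-x\rangle$. In the first case this follows from $F(x,y)\le-F(y,x)$, and in the second from concavity and $\nabla_xF(y,y)=-T(y)$. Hence $T$ is monotone, and $E\succeq0$ on $K$.

A point $x$ solves (EP) exactly when it minimizes $F(x,\cdot)$ on $K$, that is, when $g_+(x)=0$. The remaining assertions are the existence theorem and Minty's lemma for continuous monotone variational inequalities (see [2]). □

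A *pencil* is an affine map $A$ with values in the symmetric matrices. It is *strictly feasible* if one of its values is positive definite. The set $\{z:A(z)\succeq0\}$ is a *spectrahedron*, and its affine images are *spectrahedral shadows*. We use two facts (see [4]).

**(S1)** A spectrahedron with nonempty interior can be described by a strictly feasible pencil, obtained by factoring out the common kernel of the matrices $A(z)$.

**(S2)** If $A$ is strictly feasible and an affine function $\ell$ has infimum $0$ on $\{A\succeq0\}$, then $\ell=\langle B,A(\cdot)\rangle$ for some $B\succeq0$.

It follows that the hypograph of $i_K$ is a spectrahedral shadow whenever $K$ is one. Likewise, if the epigraph of a proper convex function is a spectrahedral shadow, so is the epigraph of its conjugate.

Our negative result concerns a larger class of sets.

**Definition 2.2.** Let $d\ge1$. A set is *$d$-representable* if it is an affine image of a finite intersection $C_1\cap\dots\cap C_r\subseteq\mathbb R^l$, where each $C_i$ is of one of the following types:

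(a) a spectrahedron;

(b) a set $\{z:\psi(z)\le0\}$, with $\psi:\mathbb R^l\to\mathbb R$ convex and real analytic;

(c) a set $\Lambda^{-1}(C)$, with $\Lambda:\mathbb R^l\to\mathbb R^d$ affine and $C\subseteq\mathbb R^d$ convex.

All the data are required to be definable in a common o-minimal structure over the real field.

There is no bound on $r$, on $l$, or on the orders of the pencils. Semialgebraic data are always definable. The structure generated by the exponential function is o-minimal [24], so exponential and power cones are allowed as soon as $d\ge3$.

We need only two properties of o-minimal structures [10]. A definable set-valued map with nonempty values has a definable selection. A definable map on an open set is, for each finite $k$, of class $C^k$ on a dense open subset.

## 3. Semidefinite gap functions for bifunctions of degree three

We use the notion of representation of a monotone operator from [14].

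**Definition 3.1.** A convex set $H\subseteq K\times X\times\mathbb R$ *represents* $T$ if

(i) $(x,T(x),\langle T(x),x\rangle)\in H$ for every $x\in K$;

(ii) $\tau-\langle p,z\rangle\ge\langle T(z),x-z\rangle$ for all $(x,p,\tau)\in H$ and $z\in K$.

Each representation puts (EP) in saddle form on $K$.

**Proposition 3.2.** *Assume* (M), *and let $H$ represent $T$. Then*
$$F_H(x,y)=\sup\{\langle p,y\rangle-\tau:\ (x,p,\tau)\in H\}$$
*is a real-valued saddle function on $K\times K$ which vanishes on the diagonal. Its gap function is*
$$g_H(x)=\inf\{\tau-i_K(p):\ (x,p,\tau)\in H\},\tag{1}$$
*and $g_-\le g_H\le g_+$ on $K$. In particular, $g_H$ is convex and nonnegative, with zero set $S_{\rm EP}$.*

**Proof.** The function $F_H$ is convex in $y$ as a supremum of affine functions, and it is concave in $x$ because $H$ is convex. Conditions (i) and (ii) give
$$\langle T(x),y-x\rangle\le F_H(x,y)\le\langle T(y),y-x\rangle .$$
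Since $K$ is compact, the minimax theorem [23] shows that $\sup_{y\in K}(-F_H(x,y))$ equals the right-hand side of (1). The other assertions follow from Proposition 2.1. □

Suppose now that $\deg F\le3$. Then
$$T(x)=b+Jx+Q(xx^{\top}),$$
where $J$ is a matrix and $Q$ is a linear map from the symmetric matrices to $X$. For $x\in X$, a symmetric matrix $Y$ and $\tau\in\mathbb R$, put
$$p(x,Y)=b+Jx+Q(Y),\qquad W_z(x,Y)=Y-xz^{\top}-zx^{\top}+zz^{\top}.$$
Consider the following polynomial in $z$:
$$\nu(z)=2\big(\tau-\langle p(x,Y),z\rangle-\langle T(z),x-z\rangle\big)-\langle E(z),W_z(x,Y)\rangle.\tag{2}$$
The cubic part of the first term is $2\langle Q(zz^{\top}),z\rangle$. By Euler's identity, this is also the cubic part of $\langle E(z),W_z(x,Y)\rangle$. Hence $\nu$ has degree at most two, and
$$\nu(z)=M(x,Y,\tau)[(1,z)]$$
for a unique symmetric matrix $M(x,Y,\tau)$ of order $n+1$. This matrix is affine in $(x,Y,\tau)$, and it is read directly from the coefficients of $T$.

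**Theorem 3.3.** *Assume* (M) *and $\deg F\le3$. Then $T$ is represented by*
$$H=\Big\{(x,p(x,Y),\tau):\ x\in K,\ \begin{pmatrix}1&x^{\top}\\x&Y\end{pmatrix}\succeq0,\ M(x,Y,\tau)\succeq0\Big\}.$$
*Suppose in addition that $K=\{x:A(x,w)\succeq0\text{ for some }w\}$, with $A$ strictly feasible. Consider the semidefinite program in the variables $x,w,Y,\tau,B,\gamma$*
$$\text{(SDP)}\qquad\begin{aligned}&\text{minimize }\gamma\ \text{ subject to}\\&A(x,w)\succeq0,\quad B\succeq0,\quad\begin{pmatrix}1&x^{\top}\\x&Y\end{pmatrix}\succeq0,\quad M(x,Y,\tau)\succeq0,\\&\langle p(x,Y),z\rangle-\tau+\gamma=\langle B,A(z,w')\rangle\quad\text{identically in }(z,w').\end{aligned}$$
*Its optimal value is $0$, and the $x$-components of its optimal solutions are exactly the solutions of* (EP).

The last constraint is a finite system of linear equations, obtained by comparing coefficients.

**Proof.** Since $E$ is affine, integration along the segment from $z$ to $x$ gives
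$$2\langle T(x)-T(z),x-z\rangle=E(x)[x-z]+E(z)[x-z]\qquad(x,z\in X).\tag{3}$$
Let $x\in K$, $Y=xx^{\top}$ and $\tau=\langle T(x),x\rangle$. Then $p(x,Y)=T(x)$ and $W_z(x,Y)=(x-z)(x-z)^{\top}$. By (2) and (3), $\nu(z)=E(x)[x-z]$, which is nonnegative for all $z\in X$. Thus $M(x,Y,\tau)\succeq0$, and (i) holds.

Now let $(x,Y,\tau)$ satisfy the constraints defining $H$, and let $z\in K$. We have $E(z)\succeq0$ and
$$W_z(x,Y)=(Y-xx^{\top})+(x-z)(x-z)^{\top}\succeq0.\tag{4}$$
Therefore $\nu(z)+\langle E(z),W_z(x,Y)\rangle\ge0$. By (2), this is (ii).

At a feasible point of (SDP), the last constraint gives $\gamma\ge\tau-i_K(p(x,Y))\ge g_H(x)\ge0$. Hence $\gamma=0$ implies $x\in S_{\rm EP}$.

Conversely, let $x\in S_{\rm EP}$, and take $Y=xx^{\top}$ and $\tau=\langle T(x),x\rangle=i_K(T(x))$. The affine function $(z,w')\mapsto\langle T(x),z\rangle-\tau$ has minimum $0$ on $\{A\succeq0\}$. So (S2) provides a matrix $B$ satisfying the last constraint with $\gamma=0$. Since $S_{\rm EP}\ne\emptyset$, the proof is complete. □

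**Example 3.4.** Theorem 3.3 applies to every cubic convex-concave game on a product of compact spectrahedral shadows. It also applies to quadratic operators with no given saddle structure. For a unit vector $e$, the map
$$T(x)=b+2x-2\langle e,x\rangle x+\|x\|^2e$$
has $E(x)=2(1-\langle e,x\rangle)I$, so it is monotone on the unit ball. For $n\ge2$ it is not the sum of a gradient and an affine map, because the skew part of its Jacobian is not constant.

In higher degree, a representation still exists under a nondegeneracy assumption, although we obtain no bound on its size. The argument follows the approach of Helton and Nie [13] to convex sets.

**Proposition 3.5.** *Assume* (M), *and let $E(x)$ be positive definite for every $x\in K$. Then $T$ is represented by a linear image of a set defined by the constraint $x\in K$, a linear equation and finitely many linear matrix inequalities of order two.*

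**Proof.** Choose a polytope $K'\supseteq K$ on which $E$ is positive definite, and set $\overline E(x,z)=\int_0^1E(z+\theta(x-z))\,d\theta$. By compactness, $\overline E(K'\times K')$ lies in the interior of a cone generated by finitely many matrices $c_jc_j^{\top}$. A partition of unity then gives
$$\overline E=\sum_j\rho_j\,c_jc_j^{\top}\quad\text{on }K'\times K',$$
with continuous functions $\rho_j>0$. We may take the $\rho_j$ to be polynomials: approximate them uniformly, and correct the error by a linear right inverse of $\rho\mapsto\sum\rho_jc_jc_j^{\top}$.

By Handelman's theorem [12], a polynomial which is positive on a full-dimensional polytope is a nonnegative combination of products of the affine functions defining its facets. Apply this to each $\rho_j$ on $K'\times K'$. After relabelling,
$$\langle T(x)-T(z),x-z\rangle=\sum_j\alpha_j(x)\beta_j(z)\langle c_j,x-z\rangle^2,\tag{5}$$
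where the polynomials $\alpha_j,\beta_j$ are nonnegative on $K$.

Consider the linear functionals $L$ on the polynomials in $x$ of a sufficiently large fixed degree such that $L(1)=1$, $L(x)\in K$ and
$$\begin{pmatrix}L(\alpha_j)&L(\alpha_j\langle c_j,x\rangle)\\L(\alpha_j\langle c_j,x\rangle)&L(\alpha_j\langle c_j,x\rangle^2)\end{pmatrix}\succeq0\quad\text{for all }j.$$
Let $H$ consist of the triples $(L(x),L(T(x)),L(\langle T(x),x\rangle))$. Evaluations at points of $K$ give (i), and applying $L$ to (5) gives (ii). □

## 4. An obstruction to representability

Call a form *$d$-elementary* if it is a finite sum of forms of the same degree, each of which is either a square or a nonnegative form depending on at most $d$ linear functionals. The $1$-elementary forms are just the sums of squares.

When only constraints of type (a) are present, the next result is Scheiderer's obstruction [22], and our proof follows the elementary version in [11].

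**Proposition 4.1.** *Let $P$ be a form of degree $2k\ge4$ on $\mathbb R^m$. Let $\mathcal S\subseteq\mathcal P_{2k}$ be a set of nonnegative polynomials which contains $P(s-\cdot)$ whenever $\|s\|<1$. If $\mathcal S$ is $d$-representable, then $P$ is $d$-elementary.*

**Proof.** Write $\mathcal S=\pi(\widehat C)$, with $\pi$ affine and $\widehat C=C_1\cap\dots\cap C_r$ as in Definition 2.2. The three types of constraints are preserved by restriction to an affine subspace. We may therefore assume that $\widehat C$ has an interior point $z_0$.

By (S1), we may take the pencils $A_i$ of type (a) strictly feasible. If a function $\psi_i$ of type (b) vanishes at $z_0$, then it has a local maximum there. Being convex and analytic, it then vanishes identically and can be discarded. So we may assume $\psi_i(z_0)<0$.

Choose a definable map $s\mapsto z(s)\in\widehat C$ with $\pi(z(s))=P(s-\cdot)$. After shrinking finitely many times, we find an open ball $U$ on which the following hold:

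- $z$ and the matrix functions $A_i(z(\cdot))^{1/2}$ are of class $C^{2k}$;
- each function $\psi_i\circ z$, and each matrix function $\Theta_i=Dz^{\top}\,\nabla^2\psi_i(z)\,Dz$, is either identically zero or nowhere zero;
- each map $\Lambda_i\circ z$ has constant rank.

Fix $t\in U$, and let $\ell(z)$ be the value at $t$ of the polynomial $\pi(z)$. The function $\ell$ is affine and nonnegative on $\widehat C$, and $\ell(z(t+h))=P(h)$. In particular, $\ell(z(t))=0$.

The sets $C_i$ have a common interior point, so the normal cone of $\widehat C$ at $z(t)$ is the sum of their normal cones [19, Corollary 23.8.1]. Hence $\ell=\sum_i\ell_i$, where $\ell_i$ is affine, is nonnegative on $C_i$ and vanishes at $z(t)$.

The functions $\kappa_i(h)=\ell_i(z(t+h))$ are of class $C^{2k}$ near $0$ and satisfy $0\le\kappa_i\le P$. Their Taylor polynomials of order $2k$ are therefore nonnegative forms $P_i$ of degree $2k$, and $P=\sum_iP_i$. We examine each type of constraint.

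(a) By (S2), $\ell_i=\langle B,A_i(\cdot)\rangle$ with $B\succeq0$. Thus
$$\kappa_i(h)=\big\|B^{1/2}A_i(z(t+h))^{1/2}\big\|^2.$$
Each entry of the matrix on the right is of class $C^{2k}$ and is $O(\|h\|^k)$. Taking the Taylor terms of degree $k$ of these entries, we see that $P_i$ is a sum of squares.

(b) If $\psi_i(z(t))<0$, then $\ell_i=0$. Otherwise $\psi_i\circ z=0$ on $U$, and
$$\ell_i=-\mu\,\langle\nabla\psi_i(z(t)),\,\cdot-z(t)\rangle$$
for some $\mu\ge0$. Expanding $\psi_i$ at $z(t)$ gives
$$\kappa_i(h)=\tfrac\mu2\,\Theta_i(t)[h]+o(\|h\|^2).$$
As $2k\ge4$, either $\mu=0$ or $\Theta_i(t)=0$.

In the second case, $\Theta_i=0$ on $U$. Since $\nabla^2\psi_i\succeq0$, this implies $\nabla^2\psi_i(z)\,Dz=0$, so $\nabla\psi_i\circ z$ is constant on $U$. Consequently $D\kappa_i(h)=-\mu\,D(\psi_i\circ z)(t+h)=0$. In all cases $P_i=0$.

(c) The affine function $\ell_i$ is bounded below on the nonempty set $C_i$, which is a union of fibres of $\Lambda_i$. It is therefore constant on every fibre, and $\kappa_i$ is an affine function of $\Lambda_i(z(t+h))\in\mathbb R^d$. By the constant rank theorem, there are $C^{2k}$ local coordinates, centred at $h=0$, in which $\kappa_i$ depends on at most $d$ coordinates. Then $P_i$ depends only on the differentials of these coordinates at $0$.

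Hence $P$ is $d$-elementary. □

A first consequence concerns polynomial matrix inequalities. A symmetric matrix polynomial $G$ is *matrix convex* if $v\mapsto G(v)[\xi]$ is convex for every $\xi$. Nie [18] obtained semidefinite representations for such inequalities under an additional sum-of-squares or strictness assumption. Some additional assumption is indeed necessary.

**Corollary 4.2.** *There is a matrix polynomial $G$ of degree four, matrix convex on all of $\mathbb R^m$, such that $\{(v,V):V\succeq G(v)\}$ is not a spectrahedral shadow.*

**Proof.** There is a convex quartic form $P$ which is not a sum of squares [7]; an explicit one with $m=272$ is given in [21]. Being convex and even, with $P(0)=0$, it is nonnegative. Define $G$ by
$$G(v)[(1,t)]=P(v)-\langle\nabla P(v),t\rangle+\tfrac12\nabla^2P(v)[t].$$
Then
$$P(v-t)=G(v)[(1,t)]-\langle\nabla P(t),v\rangle+P(t).$$
Hence $G(v)[(1,t)]$ is convex in $v$. The multiples of the vectors $(1,t)$ are dense, so $G$ is matrix convex.

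Consider the affine map sending $(v,V)$ to the polynomial $t\mapsto V[(1,t)]-\langle\nabla P(t),v\rangle+P(t)$. The image of our set consists of nonnegative polynomials and contains all translates of $P$. Proposition 4.1 with $d=1$ completes the proof. □

## 5. A saddle function of degree four

The Lagrangian of the constraint in Corollary 4.2 has degree five. To reach degree four, we need a *cubic* constraint map. We obtain it from a cubic form on the cone of positive semidefinite matrices.

Let $m=6N$, and split $\{1,\dots,m\}$ into blocks $I_1,\dots,I_6$ of size $N$. Let $\sigma=(\sigma_{i_1\dots i_6})$ be a tensor indexed by $I_1\times\dots\times I_6$. Given a partition $\mathcal J$ of $\{1,\dots,6\}$, regard $\sigma$ as a multilinear form with one argument for each part $J$, this argument being a tensor indexed by $\prod_{j\in J}I_j$. Let $\|\sigma\|_{\mathcal J}$ be the maximum of this form over arguments of norm one. We need a standard random estimate.

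**Lemma 5.1.** *For every $N$ there is a tensor $\sigma$ with entries $\pm1$ such that $\|\sigma\|_{\mathcal J}\le16N^{b/2}$ for every partition $\mathcal J$, where $b$ is the size of the largest part of $\mathcal J$.*

**Proof.** Choose the signs independently and uniformly. Fix $\mathcal J$, and take a $\frac1{12}$-net in the unit sphere of each argument. The nets can be chosen so that their product has at most $25^{6N^b}$ points. There are at most six arguments, so $\|\sigma\|_{\mathcal J}$ is at most twice the maximum of $|\sigma|$ on this product.

At each point, Hoeffding's inequality bounds the probability that $|\sigma|>8N^{b/2}$ by $2e^{-32N^b}$. The estimate for $\mathcal J$ thus fails with probability at most $2e^{-12}$. There are only $203$ partitions, so all the estimates hold together with positive probability. □

Fix such a tensor and set $\lambda=864N$. For a symmetric matrix $W$ of order $m$, define
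$$f_0(W)=(\operatorname{tr}W)\|W\|^2+(\operatorname{tr}W)^3,\qquad f_1(W)=\sum\sigma_{i_1\dots i_6}W_{i_1i_2}W_{i_3i_4}W_{i_5i_6},$$
and let $f=\lambda f_0+f_1$. On matrices of rank one we get the sextic form
$$P(h)=f(hh^{\top})=2\lambda\|h\|^6+\sum\sigma_{i_1\dots i_6}h_{i_1}\cdots h_{i_6}.\tag{6}$$

The next two lemmas rest on a difference of scales. A coefficient $\lambda$ of order $N$ makes $f$ convex in a strong sense, whereas $P$ could be $d$-elementary only if $\lambda$ were at least of order $N^{3/2}$.

**Lemma 5.2.** *Let $t\mapsto h(t)$ be an affine map of $\mathbb R^m$ into itself. Let $V(t)=V_0-at^{\top}-ta^{\top}$, where $V_0$ is symmetric and $a\in\mathbb R^m$. Then*
$$t\mapsto D^2f\big(h(t)h(t)^{\top}\big)\big(V(t),V(t)\big)$$
*is a sum of squares of polynomials of degree at most two. Moreover, $f(W)\ge0$ for all $W\succeq0$.*

**Proof.** Write $h,V$ for $h(t),V(t)$. Put $\theta=\operatorname{tr}V$ and $u=h\otimes V$, so that $u_{ijk}=h_iV_{jk}$. Differentiation gives
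$$\begin{aligned}D^2f_0(hh^{\top})(V,V)&=2\|h\|^2\|V\|^2+4\theta\langle h,Vh\rangle+6\theta^2\|h\|^2\\&=\|u\|^2+\big(\|h\|^2\|V\|^2-\|Vh\|^2\big)+\|Vh+2\theta h\|^2+2\theta^2\|h\|^2.\end{aligned}\tag{7}$$
By Lagrange's identity, the term in parentheses equals $\sum_k\sum_{i<j}(h_iV_{kj}-h_jV_{ki})^2$. So the last three terms of (7) are sums of squares of polynomials of degree at most two in $t$.

Next, $D^2f_1(hh^{\top})(V,V)=2\big(R_1(u,u)+R_2(u,u)+R_3(u,u)\big)$, where
$$R_1(u,u')=\sum\sigma_{i_1\dots i_6}\,u_{i_1i_3i_4}\,u'_{i_2i_5i_6},$$
and $R_2,R_3$ are defined in the same way, with $(i_3,i_4)$ and $(i_5,i_6)$ in the role of $(i_1,i_2)$.

Choose a unit vector $e$ with $a\in\mathbb Re$, and let $\mathcal L_0=\{ve^{\top}+ev^{\top}:v\in\mathbb R^m\}$. Let $V_1$ be the component of $V_0$ orthogonal to $\mathcal L_0$. For every $t$, the tensor $u$ belongs to the fixed linear space
$$\mathcal U=\mathbb R^m\otimes(\mathbb RV_1\oplus\mathcal L_0).$$
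An arbitrary element of $\mathcal U$ has the form
$$u_{ijk}=c_i(V_1)_{jk}+B_{ij}e_k+B_{ik}e_j,\tag{8}$$
with a vector $c$ and a matrix $B$. Since $\|ve^{\top}+ev^{\top}\|^2\ge2\|v\|^2$, we have
$$\|u\|^2\ge\|c\|^2\|V_1\|^2+2\|B\|^2.$$
Thus each of the three terms of (8) is the tensor product of a vector and a matrix, and has norm at most $\|u\|$.

Expanding $R_j(u,u)$ gives nine terms. In each of them, $\sigma$ is evaluated at two vectors and two matrices, restricted to the appropriate blocks. Lemma 5.1 with $b=2$ yields $|R_j(u,u)|\le144N\|u\|^2$. By the choice of $\lambda$, the quadratic form
$$\lambda\|u\|^2+2\sum_{j=1}^3R_j(u,u)$$
is nonnegative on $\mathcal U$. It is therefore a sum of squares of linear functionals on $\mathcal U$. Substituting $u=h(t)\otimes V(t)$ and using (7), we obtain the first assertion.

Finally, take $h$ and $V$ constant. Since $D^2f(W)$ is linear in $W$, we get $D^2f(W)(V,V)\ge0$ for all $W\succeq0$. In particular, $6f(W)=D^2f(W)(W,W)\ge0$. □

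**Lemma 5.3.** *For each $d$, the form $P$ in* (6) *is not $d$-elementary when $N$ is large enough.*

**Proof.** For a sextic form $q$, let $q_{i_1\dots i_6}$ be the coefficient of the monomial $h_{i_1}\cdots h_{i_6}$, and put
$$\chi(q)=\sum\sigma_{i_1\dots i_6}\,q_{i_1\dots i_6}.$$
Let $\mathbb E$ denote expectation with respect to the standard Gaussian measure on $\mathbb R^m$. We claim that, for large $N$, every $d$-elementary sextic form satisfies
$$\chi(q)\le16N^{3/2}\,\mathbb Eq.\tag{9}$$

First let $q=w^2$, where $w$ is a cubic form. For $J\subset\{1,\dots,6\}$ with $|J|=3$, let $w_J$ be the tensor of the coefficients of $w$ at the monomials having one variable in each block $I_j$, $j\in J$. These monomials are orthonormal in the Gaussian $L^2$ space, and orthogonal to all the other cubic monomials. Hence $\sum_J\|w_J\|^2\le\mathbb Ew^2$. By Lemma 5.1 with $b=3$,
$$\chi(w^2)=\sum_{|J|=3}\sigma(w_J,w_{J^c})\le16N^{3/2}\sum_{|J|=3}\|w_J\|\,\|w_{J^c}\|\le16N^{3/2}\,\mathbb Ew^2.$$

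Next let $q(h)=\widetilde q(\langle e_1,h\rangle,\dots,\langle e_d,h\rangle)$, where $e_1,\dots,e_d$ are orthonormal and $\widetilde q\ge0$. By Lemma 5.1 with $b=1$, we have $|\chi|\le6!\cdot16N^{1/2}$ at every product of six linear functionals of norm one. All norms on the sextic forms in $d$ variables are equivalent. So the sum of the absolute values of the coefficients of $\widetilde q$ is at most $c_d\,\mathbb E|q|=c_d\,\mathbb Eq$, where $c_d$ depends only on $d$. Therefore
$$\chi(q)\le6!\,c_d\cdot16N^{1/2}\,\mathbb Eq,$$
which gives (9) for $N\ge6!\,c_d$. The claim follows by linearity.

On the other hand, $\chi(P)=N^6$ and $\mathbb EP=2\lambda\,m(m+2)(m+4)=O(N^4)$. Thus $P$ violates (9) for large $N$. □

**Theorem 5.4.** *For every $d\ge1$ there are a compact spectrahedron $K$ with nonempty interior and a polynomial bifunction $F$ of degree four such that:*

(i) *$F(x,y)=-F(y,x)$, and $F$ is a saddle function on $K\times K$;*

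(ii) *$S_{\rm EP}$ is not $d$-representable.*

*In particular, $S_{\rm EP}$ is not a spectrahedral shadow. It is also the solution set of a variational inequality whose operator is cubic and monotone on $K$.*

**Proof.** Take $N$ as in Lemma 5.3, and consider the compact spectrahedron
$$\mathcal D=\Big\{(s,Y):\ \begin{pmatrix}1&s^{\top}\\s&Y\end{pmatrix}\succeq0,\ \operatorname{tr}Y\le1\Big\},\qquad s\in\mathbb R^m.$$
Define a map $G$ with values in $\mathcal P_6$ by
$$G(s,Y)(t)=f\big(W_t(s,Y)\big)=f\big(Y-st^{\top}-ts^{\top}+tt^{\top}\big).$$
This map is a polynomial of degree three in $(s,Y)$. By (4) and Lemma 5.2, $G(s,Y)$ is a nonnegative polynomial for $(s,Y)\in\mathcal D$. Moreover,
$$G(s,ss^{\top})=P(s-\cdot).\tag{10}$$

Let $\mathcal Q\subset\mathcal P_6$ be a closed cube containing $G(\mathcal D)$. Let $\mathcal Z$ be the set of linear functionals $Z$ on $\mathcal P_6$ whose moment matrix $\big(Z(t^{\alpha+\beta})\big)_{|\alpha|,|\beta|\le3}$ is positive semidefinite and has trace at most one. This is a compact spectrahedron, and a small multiple of $\mathbb E$ is an interior point. Its elements are nonnegative on squares, and it contains a positive multiple of every point evaluation.

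We claim that $(s,Y)\mapsto Z(G(s,Y))$ is convex on $\mathcal D$ for each $Z\in\mathcal Z$. The second derivative of $G$ at $(s,Y)\in\mathcal D$ in the direction $(a,V_0)$ is the polynomial
$$t\mapsto D^2f\big(W_t(s,Y)\big)\big(V(t),V(t)\big),\qquad V(t)=V_0-at^{\top}-ta^{\top}.$$
By (4), $W_t(s,Y)$ is the sum of $(s-t)(s-t)^{\top}$ and finitely many constant matrices $hh^{\top}$. Since $D^2f(W)$ is linear in $W$, Lemma 5.2 shows that this polynomial is a sum of squares. So $Z$ is nonnegative on it, which proves the claim.

Set $K=\mathcal D\times\mathcal Q\times\mathcal Z$. Write its points as $x=(v,Z)$, with $v=(s,Y,q)$, and define
$$\phi(v,Z)=Z\big(G(s,Y)-q\big),\qquad F\big((v,Z),(v',Z')\big)=\phi(v',Z)-\phi(v,Z').$$
On $K$, the function $\phi$ is convex in $v$ and linear in $Z$. It has degree four, and (i) follows.

Let $\mathcal S\subseteq\mathcal P_6$ be the set of the $q$-components of the points of $S_{\rm EP}$. For $(s,Y)\in\mathcal D$, the point $x=(s,Y,G(s,Y),0)$ satisfies $F(x,\cdot)=0$, so it is a solution. By (10), $\mathcal S$ contains $P(s-\cdot)$ for $\|s\|\le1$.

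Now let $(s,Y,q,Z)$ be any solution. Testing it against the points $(s,Y,G(s,Y),Z')$ gives
$$Z'\big(q-G(s,Y)\big)\ge0\quad\text{for all }Z'\in\mathcal Z.$$
Taking multiples of point evaluations, we get $q\ge G(s,Y)\ge0$ on $\mathbb R^m$.

If $S_{\rm EP}$ were $d$-representable, so would be $\mathcal S$. By Proposition 4.1, $P$ would then be $d$-elementary, contrary to Lemma 5.3. This proves (ii). The last assertion follows from Proposition 2.1. □

## 6. Saddle functions on the whole space

The strong duality theorem in [5, Corollary 3.3] concerns real-valued saddle functions on $X\times X$ which vanish on the diagonal and are *super coercive*, in the sense that $-F(x,y)/\|x\|\to+\infty$ as $\|x\|\to\infty$, for every $y$. Our example can be placed in this setting.

**Corollary 6.1.** *Let $d$, $K$ and $F$ be as constructed in Theorem* 5.4. *The restriction of $F$ to $K\times K$ extends to a real-valued, skew-symmetric, super coercive saddle function on $X\times X$. The epigraph of its gap function $g$ is not $d$-representable, and the epigraph of $g^*$ is not a spectrahedral shadow. The same two conclusions hold for every convex function $g:X\to\mathbb R$ whose set of minimizers on $K$ is $S_{\rm EP}$.*

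**Proof.** Let $c$ be a Lipschitz constant of $\phi$ on $K$, and put
$$\widehat\phi(v,Z)=\min_{v'\in\mathcal D\times\mathcal Q}\ \max_{Z'\in\mathcal Z}\big(\phi(v',Z')+c\|v-v'\|-c\|Z-Z'\|\big).$$
This function is Lipschitz, convex in $v$ and concave in $Z$ on the whole space, and it equals $\phi$ on $K$. For $x=(v,Z)$ and $y=(v',Z')$, the required extension is
$$\widehat\phi(v',Z)-\widehat\phi(v,Z')+\operatorname{dist}(y,K)^2-\operatorname{dist}(x,K)^2.$$
Its gap function is finite and convex, and its set of minimizers on $K$ is $S_{\rm EP}$.

Let $g$ be any function with these properties. Then $S_{\rm EP}$ is a projection of the intersection of $\operatorname{epi}g$ with the spectrahedron $K\times\{\min_Kg\}$. Hence $\operatorname{epi}g$ is not $d$-representable. If $\operatorname{epi}g^*$ were a spectrahedral shadow, so would be the epigraph of $g=g^{**}$. □

This extension cannot be chosen polynomial. Indeed, a polynomial saddle function on $X\times X$ vanishing on the diagonal gives an operator $T$ which is monotone on $X$, and then the following result applies.

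**Proposition 6.2.** *Assume* (M). *If $T$ is monotone on an open convex set containing $K$, and $K$ is a spectrahedral shadow, then $S_{\rm EP}$ is a spectrahedral shadow.*

**Proof.** Let $L$ be the affine hull of $S_{\rm EP}$. For $x,y\in S_{\rm EP}$, both $\langle T(x),y-x\rangle$ and $\langle T(y),x-y\rangle$ are nonnegative, and their sum is nonpositive. So both vanish. Since $T$ is a polynomial,
$$\langle T(x),y-x\rangle=0\quad\text{for all }x,y\in L.\tag{11}$$
In particular, $E(x)[v]=0$ whenever $x\in L$ and $v$ is parallel to $L$.

Because $E\succeq0$ in a neighbourhood of $K$, it follows that $E(x)v=0$ and $\partial_wE(x)[v]=0$ for all $x\in S_{\rm EP}$ and $w\in X$. At relative interior points of $S_{\rm EP}$ we may differentiate the first equation along $v$. This gives
$$\langle D^2T(x)(v,v),w\rangle=2\langle\partial_vE(x)v,w\rangle-\partial_wE(x)[v]=0.$$
Hence $T$ is affine on $L$. Fix $x_0\in S_{\rm EP}$. By (11),
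$$S_{\rm EP}=\{x\in K\cap L:\ \langle T(x),x_0\rangle\le i_K(T(x))\},$$
which is a spectrahedral shadow. □

**Remark 6.3.** The description in Proposition 6.2 uses the affine hull of the solution set, whereas the program in Theorem 3.3 is written directly from the data. We leave open whether every polynomial operator which is monotone on all of $X$ is represented on the unit ball, in the sense of Definition 3.1, by a spectrahedral shadow.
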